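# Survival and Return Probabilities of Vicious Walkers with General Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ vicious walkers on the lattice when the number of steps $n$ is proportional to $N$. The starting points are subject to a one-cut condition, which holds in particular for every configuration with bounded gaps. Under this condition we determine, up to a factor $1+O(1/n)$, the probability that the walkers survive for $n$ steps (the GOE case) and the probability that they survive and return after $2n$ steps (the GUE case). Each is a power of the Vandermonde determinant times an explicit functional of a planar droplet, obtained by sweeping the starting points into the complex plane. The formulas contain the universal powers $n^{1/24}$ and $n^{1/12}$, a conformal anomaly and, in the GOE case, a constant of Szegő type.

PACS numbers: 05.40.-a, 05.50.+q, 02.10.Ox

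---

Fisher's vicious walkers are random walkers on a line that are forbidden to meet [1]. The basic quantities of the model are the probabilities of survival and of reunion. They count Young tableaux, plane partitions and lozenge tilings [2,3]. They are also the partition functions behind two random matrix classes: free ends lead to the Gaussian Orthogonal Ensemble (GOE), and return to the initial positions leads to the Gaussian Unitary Ensemble (GUE). Nagao, Katori and Tanemura [4] solved the passage between these classes in the diffusion limit, for walkers starting from one point. Their transition density is built from survival probabilities of general configurations, and they closed by asking for other scaling limits of the lattice model.

How large are these probabilities when the number of walkers is comparable to the number of steps and the starting points are irregular? Product formulas are available for closely packed walkers [2], and sharp asymptotics for a fixed number of walkers [3,5]. For general data, variational principles give only the term of order $n^2$ in the logarithm [6,7]. The same order is known for Brownian bridges, with a full expansion at weak coupling [8]. Finer results concern dimer models without frozen regions [9], models that reduce exactly to a log-gas [10], and special domains with a free boundary [11]. To our knowledge, no asymptotic formula with relative error tending to zero has been given for either probability with general starting points in this regime.

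In this Letter we prove such formulas under a one-cut condition. We add walkers one or two at a time and compute each ratio of probabilities from an approximate solution of a linear problem. In the GUE case this adapts the method of Hedenmalm and Wennman for Bergman kernels [12], and the constant has the form predicted by Wiegmann and Zabrodin for normal matrices [13]. The GOE case has no minimum principle to justify an approximate solution. We replace it by a bound coming from the parity of the number of end points in an interval. Such parity variables are familiar from annihilating particle systems [14].

Let $N$ independent symmetric walkers with steps $\pm\frac12$ start from integers $x_1<\dots<x_N$. Let ${\cal N}_1(n;x)$ be the probability that no two meet during $n$ steps. Let ${\cal N}_2(n;x)$ be the probability that no two meet during $2n$ steps and that all end at their starting points. We write
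$$\xi_i=x_i/n,\qquad \mu_n=\frac1n\sum_i\delta_{\xi_i},\qquad \Delta(x)=\prod_{i<j}(\xi_j-\xi_i).$$
The transition probability of one walker extends to the entire function
$$p_m(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^m(\theta/2)\,e^{i\theta s}d\theta=\frac{2^{-m}\,m!}{\Gamma(\frac m2+1+s)\Gamma(\frac m2+1-s)}. \tag{1}$$
For $z\in\mathbb C$ put $\varphi_z(j)=p_n(j-nz)$, where $j\in\mathbb L=\mathbb Z+n/2$. We use the bilinear pairing $(g,g')=\sum_jg(j)g'(j)$, so that $(\varphi_z,\varphi_w)=p_{2n}(n(z-w))$. With $\varepsilon(j,j')={\rm sgn}(j'-j)$, the classical formulas [15] read
$${\cal N}_2=\det[(\varphi_{\xi_i},\varphi_{\xi_k})],\qquad {\cal N}_1={\rm Pf}[(\varphi_{\xi_i},\varepsilon\varphi_{\xi_k})]\quad(N\text{ even}). \tag{2}$$

We next define the droplet. For $z=y+iv$ let
$$q(z)=\max_{|\theta|<\pi}\{\theta v+\log\cos(\theta/2)\}=2v\arctan 2v-\tfrac12\log(1+4v^2),$$
$$d\sigma=\frac{\nabla^2q}{2\pi}\,dy\,dv=\frac{2\,dy\,dv}{\pi(1+4v^2)} .$$
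Write $\sigma_\Omega$ for the restriction of $\sigma$ to $\Omega$, and $U^\mu(z)=\int\log|z-w|\,d\mu(w)$. Let $\mu$ be a finite positive measure with compact support in $\mathbb R$. By the theory of partial balayage [16], there is a unique bounded open set $\Omega=\Omega(\mu)$ such that
$$u=U^{\sigma_\Omega}-U^\mu\quad\text{is positive in }\Omega\text{ and zero elsewhere}. \tag{3}$$
This *droplet* is symmetric about $\mathbb R$ and increases with $\mu$. The function $u$ is the least nonnegative function with $\nabla^2u\le2\pi(\sigma-\mu)$.

The decay of $\sigma$ at infinity causes no difficulty here. For real $\xi$, its density dominates the radial density $2/[\pi(1+4|z-\xi|^2)]$, which has infinite mass. Averaging the corresponding radial solutions over $\xi$ gives a compactly supported upper bound for $u$.

A sequence of starting configurations is called *one-cut* if $\mu_n\to\mu$ weakly, $[\xi_1,\xi_N]$ tends to a compact interval $I$, and $I\subset\Omega(\mu)$. The limit $\mu$ always has density at most one. By Lemma 1 below, for large $n$ the droplet $\Omega(\mu_n)$ is then the image of the unit disc under a map $f$ with real coefficients and $f'(0)>0$, univalent in a larger disc.

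For functions of the disc variable $\zeta$ we write $X^*(\zeta)=X(1/\zeta)$. The quotient $(f-f^*)/(\zeta-\zeta^{-1})$ is positive on the unit circle. Hence there is a unique $D$, holomorphic and zero-free in the closed disc with $D(0)>0$, such that
$$a:=f-f^*=(\zeta-\zeta^{-1})DD^*. \tag{4}$$
If $\log X=\sum_{l\ge0}X_l\zeta^l$, put ${\cal E}[X]=4X_0+\sum_l lX_l^2$. With $\vartheta$ the tangent angle of $\partial\Omega$, define
$$F_0=\int_\Omega q\,d\sigma-\frac12\iint_{\Omega^2}\log|z-w|\,d\sigma\,d\sigma,\qquad F_1=-\frac12\int_\Omega\log|2v|\,d\sigma,$$
$${\cal L}=\frac{{\cal E}[f']}{24}+\frac1{24\pi}\oint_{\partial\Omega}\log\frac2{1+4v^2}\,d\vartheta,\qquad {\cal S}=\frac{{\cal E}[D^2]}{16}-\frac{\log[f'(1)f'(-1)]}8 .$$
These do not depend on the choice of the real point $f(0)$. Indeed, under the infinitesimal automorphism $\delta\zeta=1-\zeta^2$, both $X=f'$ and $X=D^2$ change by $\delta\log X=(1-\zeta^2)X'/X-2\zeta$. This gives $\delta X_0=X_1$ and $\delta\sum lX_l^2=-4X_1$, and it leaves $X(1)X(-1)$ fixed.

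**Theorem.** *For every one-cut sequence, as $n\to\infty$,*
$${\cal N}_2(n;x)=(2\pi n)^{-N}n^{1/12}\,\Delta(x)^2\exp\{2n^2F_0+{\cal L}-\zeta_R'(-1)+O(1/n)\}, \tag{5}$$
$${\cal N}_1(n;x)=2^{-1/4}\,{\cal N}_2(n;x)^{1/2}\exp\{nF_1+{\cal S}+O(1/n)\}. \tag{6}$$
*Here $\zeta_R$ is Riemann's zeta function, and the functionals are evaluated on the droplet $\Omega(\mu_n)$ of the exact empirical measure. For each fixed $c_0>1$, both formulas hold uniformly over all configurations with $x_{i+1}-x_i\le c_0$ and $c_0^{-1}\le N/n\le c_0$.*

The proof begins with the geometry of the droplet. We use the Cauchy transform $C_\mu(z)=\int d\mu(\xi)/(z-\xi)$ and the function
$$\Lambda(a)=-(1+a)\log(1+a)-(1-a)\log(1-a).$$

**Lemma 1.** *Let $\mu\neq0$ have density at most one and support in a compact interval $I$.*

*(a) If the density is bounded below by a positive constant on $I$, or if $\mu(I)>32|I|^2$, then $I\subset\Omega(\mu)$.*

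*(b) Suppose $I\subset\Omega(\mu)$. Let $\mu'$ be a positive measure on $\mathbb R$, weakly close to $\mu$ and supported close to $I$. Then $\Omega(\mu')$ is the image of the unit disc under a map $f$ as above, univalent in a fixed larger disc. With $f(0)\in I$ fixed, $f$ depends analytically on the restriction of $C_{\mu'}$ to a neighborhood of $\partial\Omega(\mu)$.*

*Proof.* Let $\Omega^+=\Omega\cap\{v>0\}$. The function $\Theta=(\partial_v+i\partial_y)(q-u)$ is holomorphic in $\Omega\setminus I$. It tends to $2\arctan2v$ on $\partial\Omega\setminus I$, where $\nabla u=0$. The function $q-U^{\sigma_\Omega}$ is $C^1$ and even in $v$, and $0\le\partial_vU^\mu\le\pi$ for $v>0$. The maximum principle therefore gives $0<{\rm Re}\,\Theta<\pi$ in $\Omega^+$.

Put $W=z-\frac i2\tan(\Theta/2)$. Then $W=y$ on $\partial\Omega\setminus I$, and $\limsup{\rm Im}\,W\le0$ at the real axis. These boundary values are not constant on any component of $\Omega^+$, so ${\rm Im}\,W<0$ in $\Omega^+$. Hence
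$$2v<{\rm Re}\tan(\Theta/2)\le\tan({\rm Re}\,\Theta/2),\qquad\text{and so}\qquad\partial_vu<0\ \text{ in }\Omega^+. \tag{7}$$
Thus $\Omega$ meets each vertical line in a symmetric interval, possibly empty.

If $y\in I\setminus\Omega$, then $\partial_vU^\mu=\partial_vU^{\sigma_\Omega}$ above $y$. The right side tends to zero with $v$, which is impossible if the density is bounded below. It is also at most $2\sqrt{2\mu(I)}$, since $\sigma$ has density at most $2/\pi$. The left side is at least $\mu(I)/(2|I|)$ at $v=|I|$. This proves (a).

Now let $I\subset\Omega$. Every component of $\Omega$ meets $I$, because $u$ is subharmonic off $I$. So $\Omega$ is connected, and it is simply connected by (7). Let $f$ be its Riemann map. The imaginary parts of $\Theta\circ f$ and $W\circ f$ tend to zero at the unit circle. Both functions continue across it by reflection, and hence so does $f$.

By Hopf's lemma, ${\rm Re}f=W\circ f$ has nonzero derivative along the open upper semicircle. Thus $\Omega$ lies in the strip $f(-1)<y<f(1)$, which forces $f'(\pm1)\ne0$. Also ${\rm Im}f>0$ on that semicircle, since $(f(-1),f(1))\subset\Omega$. Therefore $f$ is univalent beyond the closed disc.

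On the circle $\Lambda'(f-f^*)=-2i\arctan2v$. By Green's formula, the identity
$$\int_\Omega G\,d\sigma=\int G\,d\mu\qquad\text{for all polynomials }G, \tag{8}$$
which follows from (3), says that $\Lambda'(f-f^*)-C_\mu\circ f$ contains no negative powers of $\zeta$. We regard this as an equation for $f$ in the algebra of real Laurent series with norm $\sum_l|X_l|R_0^{|l|}$, where $R_0>1$ is close to one.

Its linearization is a Toeplitz operator with positive symbol $-\Lambda''(a)$, which is invertible, plus compact Hankel operators. By (8), an element $\delta f$ of its kernel moves $\partial\Omega$ with a normal velocity all of whose weighted moments vanish. Then ${\rm Re}(\delta f/\zeta f')=0$ on the circle, and $\delta f=0$. The implicit function theorem now solves (8) for $\mu'$.

The resulting function (3) vanishes outside the new domain. In an inner collar of fixed width it is comparable to the squared distance from the boundary. It is bounded below on the rest of the domain, because $U^\mu$ is continuous and hence $U^{\mu'}\le U^\mu+o(1)$ locally uniformly. So the new domain is $\Omega(\mu')$. ∎

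We shall fill the vacant sites of $[x_1,x_N]$ from left to right. We add one site at a time for ${\cal N}_2$ and two at a time for ${\cal N}_1$, using also the site $x_N+1$ if parity requires it. All limit points of the intermediate empirical measures lie between $\mu$ and Lebesgue measure on $I$. They belong to a compact family whose droplets contain $I$. By Lemma 1(b), all estimates below are uniform over the intermediate configurations.

Let $x$ now denote one such configuration, and let $\beta\in\{1,2\}$. The added sites are $n\eta_1<n\eta_2$ for $\beta=1$. For $\beta=2$ the added site is $n\eta_1$, and we put $\eta_2=\eta_1$. We normalize $f(0)=\eta_1$ and define $\zeta_2$ by $f(\zeta_2)=\eta_2$.

Let $V$ be the span of the $\varphi_{\xi_i}$, and $K$ the orthogonal projection onto $V$. For $\beta=1$ let $\Xi$ be the skew matrix in (2), and put $M=\sum\varphi_{\xi_i}(\Xi^{-1})_{ik}\varphi_{\xi_k}^T$. If $N$ is odd, we first add a spectator walker about $2n$ sites to the right of $n\Omega$. It meets nobody, so it does not change ${\cal N}_1$. It enters $V$, $K$ and $M$ only. Put
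$$Q=1-K\quad(\beta=2),\qquad Q=\varepsilon-\varepsilon M\varepsilon\quad(\beta=1).$$
Then $Q$ annihilates $V$ on both sides. Taking Schur complements in (2) gives
$${\cal N}_\beta(\text{new})/{\cal N}_\beta(\text{old})=|(\varphi_{\eta_1},Q\varphi_{\eta_2})|. \tag{9}$$
The following bound controls the inverse of the skew matrix.

**Lemma 2.** *All entries of $\varepsilon M$ and $\varepsilon M\varepsilon$ have modulus at most $2$.*

*Proof.* For $l\in\mathbb L+\frac12$ let $s_l(j)={\rm sgn}(j-l)$. If $l<l'$ and $\chi=s_ls_{l'}$, then
$$\chi(j)\varepsilon(j,j')\chi(j')=\varepsilon(j,j')-s_l(j)s_{l'}(j')+s_{l'}(j)s_l(j').$$
Replacing $\varphi_{\xi_i}$ by $\chi\varphi_{\xi_i}$ in the Pfaffian (2) inserts the product of $\chi$ over the end points. By the identity above, it also changes $\Xi$ by a matrix of rank two and multiplies the Pfaffian by $1+(s_l,Ms_{l'})$. Thus
$$1+(s_l,Ms_{l'})={\bf E}\big[(-1)^{\#\{\text{end points in }(l,l')\}}\,\big|\,\text{survival}\big]\in[-1,1].$$
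Each row of $\varepsilon$ is half the sum of two vectors $s_l$, and each unit vector is half their difference. Since $M$ is skew, the lemma follows. ∎

We now construct the approximate solutions. Let $h$ be holomorphic in $\Omega$ and real on $\Omega\cap\mathbb R$, with ${\rm Re}\,h=q-U^{\sigma_\Omega}$. Put
$$\Psi(z)=e^{n\psi(z)}=e^{nh(z)}\prod_i(z-\xi_i).$$
Then $|\Psi|=e^{n(q-u)}$ in $\Omega$. Near $\partial\Omega$ we have $\psi'=\Lambda'(a)$, where $a=z-z^*$ and $z^*=f(1/\zeta)$. So $\Psi$ continues to a fixed collar around $\partial\Omega$. There
$$|\Psi(z)|\le e^{n(q(z)-c\,{\rm dist}(z,\partial\Omega)^2)},\qquad \Psi(z)\Psi(z^*)=e^{n\Lambda(a)}. \tag{10}$$
The bound holds because $q-{\rm Re}\,\psi$ vanishes with its gradient on $\partial\Omega$ and has positive Laplacian. The identity holds because the logarithmic derivatives agree and both sides equal one at $z=f(1)$.

For a function $b$ holomorphic in the collar, define a sequence on $\mathbb L$ and a function in the collar by
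$$[b]=\frac ni\oint_{\partial\Omega}\varphi_w\frac{b(w)}{\Psi(w)}\,dw,\qquad ({\cal T}b)(z)=\frac{(\varphi_z,[b])}{\Psi(z)}.$$
The Fourier transform of $\varphi_w$ vanishes at $\pm\pi$ and has derivative $O(ne^{nq(w)})$. Hence $\|[b]\|_1\le n^C\sup|b|$. If $b$ is meromorphic in $\Omega$ with simple poles only at the added points, the residue theorem gives
$$[b]\equiv2\pi n\sum_\eta\frac{{\rm Res}_\eta\, b}{\Psi(\eta)}\,\varphi_\eta\pmod V. \tag{11}$$

Stirling's formula and the reflection formula give $|p_{2n}(na)|\le C\sqrt n\,e^{n{\rm Re}\Lambda(a)}$ for all complex $a$. Now ${\rm Re}\,\Lambda(y+iv)$ decreases strictly in $|y|$ and equals $2q(iv/2)$ at $y=0$. By strict convexity of $q$,
$${\rm Re}\,\Lambda(z-w)-q(z)-q(w)<0\qquad\text{unless }z=\bar w. \tag{12}$$
For bounded $w$, the left side is at most $C-\log|z|$ at infinity. Locally uniformly near the imaginary axis,
$$p_{2n}(na)=\frac{e^{n\Lambda(a)}}{\sqrt{\pi n(1-a^2)}}\Big(1+\frac{c_1}n+\cdots\Big),\qquad c_1=\frac1{24}-\frac1{6(1-a^2)} .$$

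Write $\tilde b=\sqrt{f'}\;b\circ f$, $z=f(e^{i\alpha})$ and $w=f(e^{-i\alpha'})$. By (12), only $\alpha'$ near $\alpha$ contributes to ${\cal T}b$, and
$$\widetilde{{\cal T}b}(e^{i\alpha})\sim e^{-i\alpha}\int\sqrt{\frac{nJ}{2\pi}}\;e^{n\Phi+i(\alpha-\alpha')/2}\,\tilde b(e^{-i\alpha'})\Big(1+\frac{c_1}n+\cdots\Big)d\alpha', \tag{13}$$
where
$$\Phi=\Lambda(z-w)-\psi(z)-\psi(w),\qquad J=\partial_\alpha\partial_{\alpha'}\Phi=\frac{2\,\partial_\alpha z\,\partial_{\alpha'}w}{1-(z-w)^2}.$$
On the diagonal, $\Phi$ and its gradient vanish and $J>0$. The saddle point is nondegenerate, so it persists after a small deformation of the contour when $z$ lies in a thin collar. Uniformly there, the saddle point method gives an expansion to all orders,
$$\widetilde{{\cal T}b}\sim{\cal J}(1+n^{-1}{\cal T}_1+\cdots)\tilde b,\qquad {\cal J}X=\zeta^{-1}X^*. \tag{14}$$
The ${\cal T}_l$ are differential operators with uniformly bounded holomorphic coefficients.

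**Lemma 3.** *Let $b$ be bounded in the collar, and suppose ${\cal T}b=H+O(n^{-k})$ there, with $H$ holomorphic and bounded in a fixed neighborhood of $\overline\Omega$. Then $\|K[b]\|_2=O(n^{C-k})$, with $C$ independent of $k$.*

*Proof.* We use the identity
$$\int_{\mathbb R}|\Gamma(n+is)|^2e^{\theta s}ds=2\pi\Gamma(2n)\,(2\cos(\theta/2))^{-2n},\qquad|\theta|<\pi .$$
The integral diverges for $|\theta|>\pi$. By the Plancherel and Paley–Wiener theorems, $g\mapsto G(z)=(\varphi_z,g)$ is therefore an isometry from $\ell^2(\mathbb L)$ onto the entire functions that are square integrable for a weight $c_n|\Gamma(n+2inv)|^2$. By Stirling's formula this weight is at most $n^Ce^{-2nq}$. The space $V^\perp$ corresponds to the functions vanishing at the $\xi_i$.

Take $g=[b]$. Let $\chi$ be a smooth cutoff equal to one near $\overline\Omega$ and vanishing beyond the collar. By (10), (12) and the hypothesis, $G-\chi\Psi H$ has weighted norm $O(n^{C-k})$.

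Hörmander's theorem [17] states the following. If $\phi$ is subharmonic on $\mathbb C$ and $\nabla^2\phi\ge c>0$ near the support of $\gamma$, then $\bar\partial G_1=\gamma$ has a solution with $\int|G_1|^2e^{-\phi}\le(4/c)\int|\gamma|^2e^{-\phi}$. Apply it with $\phi=2n(q-u)$ and $\gamma=\Psi H\,\bar\partial\chi$.

By (10) and $\phi\le2nq$, the weighted norm of $G_1$ is exponentially small. Moreover $G_1(\xi_i)=0$, because $e^{-\phi}$ is not integrable at $\xi_i$. So $\chi\Psi H-G_1$ represents an element of $V^\perp$ within $O(n^{C-k})$ of $[b]$. If a spectator is present, its vector is orthogonal to the others, and its pairing with $[b]$ is exponentially small by (12). ∎

The operator $\varepsilon$ also acts simply on these sequences. Define
$$({\cal A}_\pm b)(w)=\tfrac12\Psi(w)\Big[\frac b\Psi\Big(w+\frac1{2n}\Big)\pm\frac b\Psi\Big(w-\frac1{2n}\Big)\Big].$$
A telescoping sum gives $\varepsilon(\varphi_{w-1/2n}-\varphi_{w+1/2n})=-(\varphi_{w-1/2n}+\varphi_{w+1/2n})$. Shifting the contour, we obtain the exact identity
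$$\varepsilon[{\cal A}_-b]=-[{\cal A}_+b]. \tag{15}$$
The leading term of ${\cal A}_+$ is multiplication by $\cosh(\psi'/2)\ne0$, and $a=-\tanh(\psi'/2)$. Taylor expansion gives the formal series
$${\cal R}={\cal A}_-{\cal A}_+^{-1}=a+n^{-1}{\cal R}_1+\cdots,\qquad {\cal R}_1=a_1\partial_z+\tfrac12(\partial_za_1),\quad a_1=\tfrac12(1-a^2). \tag{16}$$

Put $r=b$ for $\beta=2$ and $r={\cal R}b$ for $\beta=1$. We look for a formal series $b$ such that $H={\cal T}b$ and $\rho=r\prod_\eta(z-\eta)$ are holomorphic in $\Omega$, the product being over the added points. The condition on $H$ means that $X={\cal J}\tilde H$ is holomorphic outside the unit circle and vanishes at infinity. At order $n^{-l}$, (14) and (16) give
$$\tilde r_l-a^{2-\beta}X_l=\Upsilon_l ,$$
where $\Upsilon_l$ is determined by the lower orders. We have $\Upsilon_0=0$. Further, $\Upsilon_1=-{\cal T}_1X_0$ for $\beta=2$ and $\Upsilon_1=({\cal R}_1-a{\cal T}_1)X_0$ for $\beta=1$, with ${\cal R}_1$ transported by $b\mapsto\tilde b$.

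For $\beta=2$ take $\tilde r_0=X_0=1/\zeta$. For $l\ge1$, let $\tilde r_l$ and $-X_l$ be the parts of $\Upsilon_l$ with nonnegative and negative powers. For $\beta=1$ substitute
$$\tilde r_l=\frac{D\,Z_l^+}{\zeta(\zeta-\zeta_2)},\qquad X_l=\frac{Z_l^-}{(\zeta-\zeta_2)D^*}.$$
By (4) the equation becomes
$$Z_l^+-(\zeta^2-1)Z_l^-=\zeta(\zeta-\zeta_2)\Upsilon_l/D. \tag{17}$$
Take $Z_0^+=\zeta^2-1$ and $Z_0^-=1$. For $l\ge1$, write the right side as a linear polynomial plus $\zeta^2-1$ times a Laurent series, and let $-Z_l^-$ be the negative part of that series. Then $Z_l^+$ is holomorphic in the disc. All terms are bounded and depend smoothly on $\zeta_2$, including at $\zeta_2=0$.

Truncate the series at a high order $k$. For $\beta=1$, we truncate ${\cal A}_+^{-1}b$ and apply the exact operator ${\cal A}_+$ to define $b$, so that (15) can be used. Note that $M=MK$ and that $V$ is supported on $O(n)$ sites. Lemmas 2 and 3 then give, in the supremum norm,
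$$Q[r]=(-1)^\beta[b]+O(n^{C-k}).$$
We pair this with $[(w-\eta_1)^{-1}]$, whose $\ell^1$ norm is at most $n^C$. By Cauchy's formula, the right side gives $(-1)^\beta2\pi nH(\eta_1)+O(n^{C'-k})$. The left side is evaluated by (11), using $(\varphi_{\eta_1},Q\varphi_{\eta_1})=0$ when $\beta=1$. For large $k$, (9) yields
$$\frac{({\cal N}_\beta/\Delta^\beta)(\text{new})}{({\cal N}_\beta/\Delta^\beta)(\text{old})}=\frac{e^{n(h(\eta_1)+h(\eta_2))}}{2\pi n}\left|\frac{H(\eta_1)}{\rho(\eta_2)}\right|\big(1+O(n^{-2})\big). \tag{18}$$

Write $\langle\cdot\rangle$ for the average over the unit circle, and put $\tau(X)=\langle X^{-1}{\cal T}_1X\rangle$. The solutions above give
$$\log|H(\eta_1)/\rho(\eta_2)|=\ell_\beta+e_\beta/n+O\big(n^{-2}+|\eta_2-\eta_1|/n\big),$$
where
$$\ell_2=-\log f'(0),\qquad \ell_1=\log\frac{\zeta_2/(\eta_2-\eta_1)}{\sqrt{f'(0)f'(\zeta_2)}\,D(0)D(\zeta_2)(1-\zeta_2^2)}, \tag{19}$$
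$$e_2=\tau(1/\zeta),\qquad e_1=\tau(X_0)-\Big\langle\frac{{\cal R}_1X_0}{aX_0}\Big\rangle_{\rm in},\quad X_0=\frac1{\zeta D^*}. \tag{20}$$
The subscript "in" denotes a circle of radius slightly less than one. To obtain $e_1$, set $\zeta_2=0$, so that $e_1=Z_1^+(0)$. Then divide (17) by $\zeta^2-1$ and average.

We now show that these numbers are the increments of the functionals in the Theorem. Let $\delta_1,\delta_2$ denote differentiation with respect to mass added at $\eta_1,\eta_2$. By (8), $\delta_l\sigma_\Omega$ is the harmonic measure seen from $\eta_l$. On the circle, $|2v|=|1-\zeta^2||D|^2$. With $\zeta_1=0$ it follows that
$$\delta_lF_0=h(\eta_l),\qquad \delta_1\delta_2F_0=\log\frac{\zeta_2}{\eta_2-\eta_1},$$
$$\delta_l^2F_0=-\log[f'(\zeta_l)(1-\zeta_l^2)],\qquad\delta_lF_1=-\tfrac12\log(1-\zeta_l^2)-\log D(\zeta_l). \tag{21}$$
Therefore $\ell_2=\delta_1^2F_0$ and $\ell_1=\frac12(\delta_1+\delta_2)^2F_0+(\delta_1+\delta_2)F_1$. The next order is given by the following lemma, in which $\delta=\delta_1$.

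**Lemma 4.** *We have*
$$e_2=\tfrac13\delta^3F_0+\delta{\cal L},\qquad e_1=\tfrac43\delta^3F_0+2\delta^2F_1+\delta{\cal L}+2\delta{\cal S}.$$

*Proof.* Let $z=y+iv=f(e^{i\alpha})$. Dots denote derivatives in $\alpha$. Put
$$\ddot z/\dot z=A+i\kappa,\qquad k(v)=\log\frac2{1+4v^2},\qquad \nu=\frac{1+4v^2}{4|\dot z|^2}.$$
Since $\delta\sigma_\Omega=d\alpha/2\pi$, the boundary moves with normal velocity $\nu|\dot z|$. Thus $\delta f=\zeta f'\omega$, where $\omega$ is holomorphic and $\omega+\omega^*=2\nu$ on the circle. Write $\log D=\sum d_l\zeta^l$. By (21), $\delta^3F_0=-\langle\nu\rangle$ and $\delta^2F_1=-\delta d_0$.

We first compute $\tau$. In (13) use the midpoint of $\alpha,\alpha'$ and the difference $t=\alpha-\alpha'$ as variables, and expand $\log J=L_0+L_1t+\frac12L_2t^2+\cdots$. Then $2\nu=e^{-L_0}$, $\ddot v=A\dot v+\kappa\dot y$, and
$$\dot L_0=2A+k'\dot v,\qquad L_1=i(\kappa-\tfrac12k'\dot y),\qquad L_2=\tfrac12\dot A+\tfrac14(k'\ddot v-k''\dot y^2).$$
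The phase $\Phi$ is minus the integral of $J$ over the triangle between $(\alpha,\alpha')$ and the diagonal. Hence
$$\Phi=-\frac{t^2}{4\nu}\Big[1+\frac{L_1t}3+\Big(\frac{L_2+L_1^2}{12}+\frac{\ddot L_0+\dot L_0^2}{48}\Big)t^2+\cdots\Big].$$
Write $e^{it/2}X(e^{-i\alpha'})/X(e^{-i\alpha})=e^{\lambda t+O(t^3)}$. Gaussian integration in $t$ gives
$$\tau(X)=\Big\langle c_1+\nu\Big(\lambda^2+\frac{L_2}4-\frac{L_1^2}{12}-\frac{\ddot L_0+\dot L_0^2}{16}\Big)\Big\rangle. \tag{22}$$

For $X=1/\zeta$ we have $\lambda^2=-\frac14$. Substitution gives the pointwise identity
$$\frac{L_2}4-\frac{L_1^2}{12}-\frac{\ddot L_0+\dot L_0^2}{16}=\frac{\ddot L_0-\dot L_0^2}{12}+\frac{|\dot z|^2(k'^2-3k'')}{48}+\frac{\kappa^2+A^2-2\dot A-2\kappa k'\dot y-k''\dot v^2}{12}.$$
After multiplication by $\nu$, the first term on the right is $-\ddot\nu/12$ and the second is exactly $-c_1$. So
$$e_2+\tfrac13\langle\nu\rangle=\tfrac1{12}\langle\nu(1+\kappa^2+A^2-2\dot A)\rangle-\tfrac1{12}\langle\nu(2\kappa k'\dot y+k''\dot v^2)\rangle. \tag{23}$$

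We compare this with $\delta{\cal L}$. Put $Y_f=\zeta f''/f'=\kappa-1-iA$. Then $\delta\log f'=\omega(1+Y_f)+\zeta\omega'$, and
$$\delta{\cal E}[f']=4\langle\nu\rangle+2\langle Y_f^*\,\delta\log f'\rangle=2\langle\nu(1+\kappa^2+A^2-2\dot A)\rangle .$$
Under the normal displacement $-i\nu\dot z$ we have $\delta v=-\nu\dot y$ and $\delta\vartheta=-\dot\nu-\nu A$. Integration by parts gives
$$\delta\,\frac1{2\pi}\oint k\,d\vartheta=-\langle\nu(2\kappa k'\dot y+k''\dot v^2)\rangle .$$
Thus the right side of (23) is $\delta{\cal L}$, which proves the first formula.

For $X_0=1/(\zeta D^*)$ we have $\lambda=i(Y-\frac12)$, where $Y=\zeta D'/D$. By (22),
$$\tau(X_0)=e_2+\langle\nu(Y-Y^2)\rangle .$$
Put $Y_1=Y+(\zeta^2+1)/(\zeta^2-1)$ and $B=a_1/(\zeta f')=2\nu(\zeta f')^*$. With derivatives in $\zeta$,
$$\frac{{\cal R}_1X_0}{X_0}=B\big(Y^*-\tfrac12\big)+\tfrac12\zeta B',\qquad \frac{\zeta a'}a=Y_1-Y^*,\qquad B=\omega\zeta a'-\delta a .$$
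Integrating by parts, and using $\delta a/a=\delta\log(DD^*)$, we get
$$-\Big\langle\frac{{\cal R}_1X_0}{aX_0}\Big\rangle_{\rm in}=\frac12\Big\langle\big[\delta\log(DD^*)-\omega(Y_1-Y^*)\big](Y_1+Y^*-1)\Big\rangle_{\rm in}.$$
Since $D(\pm1)^2=f'(\pm1)$, the first term in the square bracket contributes
$$\tfrac12\delta\sum ld_l^2-\delta d_0-\tfrac12\delta\log[D(1)D(-1)]=2\delta{\cal S}-2\delta d_0 .$$
For the second, expand the product as $Y_1(Y_1-1)+Y^*-Y^{*2}$ and use $Y_1(0)=-1$. It contributes $-\langle\nu(1+Y-Y^2)\rangle$. Hence $e_1=e_2-\langle\nu\rangle-2\delta d_0+2\delta{\cal S}$, which is the second formula. ∎

By Lemma 1(b), Taylor's formula applies in the added masses $1/n$. So (18), (21) and Lemma 4 show that each step changes
$$\log\frac{{\cal N}_\beta}{\Delta^\beta}+\frac{\beta N}2\log(2\pi n)-\beta\Big(n^2F_0+\frac{\cal L}2\Big)-(2-\beta)(nF_1+{\cal S}) \tag{24}$$
by $O(n^{-2}+|\eta_2-\eta_1|/n)$. There are $O(n)$ steps, and the intervals $[\eta_1,\eta_2]$ are disjoint. The total change is therefore $O(1/n)$. It remains to prove (5) and (6) for $N$ consecutive sites, with $m=N/n$ in a compact subset of $(0,\infty)$.

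For consecutive sites the product formulas [2] are
$${\cal N}_2=4^{-nN}\prod_{i,j=1}^n\frac{N+i+j-1}{i+j-1},\qquad{\cal N}_1=2^{-nN}\prod_{1\le i\le j\le n}\frac{N+i+j-1}{i+j-1}.$$
Put $G_s=\prod_{l<s}l!$. The first product equals $G_n^2G_NG_{2n+N}/(G_{2n}G_{n+N}^2)$, and $\Delta=G_Nn^{-N(N-1)/2}$. We use Stirling's formula and Barnes's expansion
$$\log G_s=\tfrac12s^2\log s-\tfrac34s^2+\tfrac s2\log2\pi-\tfrac1{12}\log s+\zeta_R'(-1)+O(s^{-2}).$$
Up to $O(1/n)$, they give
$$\log\frac{{\cal N}_2}{\Delta^2}=-N\log(2\pi n)+2n^2g_0(m)+\frac1{12}\log\frac{nm(1+m)^2}{1+m/2}-\zeta_R'(-1),$$
$$\log\frac{{\cal N}_1^2}{{\cal N}_2}=2ng_1(m)-\tfrac12\log2 . \tag{25}$$
Here $g_0(0)=g_0'(0)=g_1(0)=0$ and
$$g_0''=\frac12\log\frac{m+2}{m(m+1)^2},\qquad g_1'=\frac14\log\frac{m+2}m .$$

The droplet of Lebesgue measure on $[-m/2,m/2]$ is the disc $|z|<R$ with $R^2=m(m+2)/4$. Indeed, for $a=z-R^2/z$,
$$\Lambda'(a)=\log\frac{z+m/2}{z-m/2}+h'(z),\qquad h'(z)=\log\frac{1+m/2-z}{1+m/2+z}.$$
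This is (8). Since ${\rm Im}\,a>2v$ in the upper half disc, (7) holds and $u>0$ inside.

Thus $f=R\zeta$ and $D^2=R$. It follows that ${\cal S}=0$ and ${\cal L}=\frac1{12}\log[m/(1+m/2)]$. Increasing $m$ adds mass at $\pm m/2$, where $\zeta^2=m/(m+2)$. The variational formulas (21), written in the present normalization of $f$, give $dF_0/dm=h(m/2)$ and
$$\frac{d^2F_0}{dm^2}=\tfrac12h'(m/2)-\tfrac12\log[R^2(1-\zeta^4)]=g_0'',\qquad\frac{dF_1}{dm}=-\tfrac12\log[R(1-\zeta^2)]=g_1' .$$
As $m\to0$, each of $F_0$, $h(m/2)$ and $F_1$ tends to zero. So $F_0=g_0$ and $F_1=g_1$.

Finally, we replace Lebesgue measure by the empirical measure. This changes the Cauchy transform near $\partial\Omega$ by $O(n^{-2})$, and hence changes $nF_1$, ${\cal L}$ and ${\cal S}$ by $O(1/n)$. By the midpoint rule, $2n^2F_0$ changes by
$$-\frac1{12}\int_{-m/2}^{m/2}h''\,dy+O(n^{-2})=\frac16\log(1+m)+O(n^{-2}).$$
With this correction, (25) agrees exactly with (5) and (6). This proves the Theorem for one-cut sequences.

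For the uniform statement, take any sequence with gaps at most $c_0$ and $c_0^{-1}\le N/n\le c_0$. After translation it has a subsequence whose limiting density is at least $1/c_0$ on $I$. That subsequence is one-cut by Lemma 1(a), so $n$ times the error cannot be unbounded. The proof of the Theorem is complete. ∎

Let us note three consequences. First, $2^{nN}{\cal N}_1$ counts the lozenge tilings of a strip with prescribed dents on one side and a free opposite side. Likewise $4^{nN}{\cal N}_2$ counts the tilings of the doubled strip with the same dents on both sides. In the one-cut regime, both numbers are now known up to a factor $1+O(1/n)$.

Second, the walk conditioned to survive for $n$ steps moves from $x$ to $x'$ in $t$ steps with probability
$$\det[p_t(x'_k-x_i)]\;\frac{{\cal N}_1(n-t;x')}{{\cal N}_1(n;x)} .$$
The Theorem evaluates the ratio whenever both configurations are one-cut for their respective horizons. The microscopic arrangement of the walkers then enters it, up to the error term, only through the Vandermonde determinant, which is the harmonic function of the GUE dynamics. The remaining factors depend analytically on the Cauchy transform away from the walkers. This is a lattice counterpart of the persistence of the GUE class found in [4].

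Third, by the Cauchy–Binet formula, two independent surviving families with the same one-cut start end on exactly the same sites with probability
$$\frac{{\cal N}_2}{{\cal N}_1^2}=\sqrt2\,\exp\Big\{n\int_\Omega\log|2v|\,d\sigma-2{\cal S}+O(1/n)\Big\}.$$
The terms of order $n^2$, the Vandermonde determinant, the power of $n$ and the conformal anomaly all cancel. Up to sign, the logarithm of this probability is a Rényi entropy, of the kind studied for homogeneous fermion chains in [18].

In summary, the survival and return probabilities of lattice vicious walkers were evaluated up to a factor $1+O(1/n)$, for $N$ proportional to $n$ and all one-cut starting configurations. These include all configurations with bounded gaps. Both answers are governed by the same droplet, which is a disc in the limit of closely packed walkers. Droplets with several components, the critical case where components merge, and the regime $N/n\to0$ are not covered by the proof and remain to be studied.

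---

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] A. J. Guttmann, A. L. Owczarek and X. G. Viennot, J. Phys. A **31**, 8123 (1998).

[3] C. Krattenthaler, A. J. Guttmann and X. G. Viennot, J. Phys. A **33**, 8835 (2000).

[4] T. Nagao, M. Katori and H. Tanemura, Phys. Lett. A **307**, 29 (2003); cond-mat/0202068.

[5] D. Denisov and V. Wachtel, Electron. J. Probab. **15**, 292 (2010).

[6] H. Cohn, R. Kenyon and J. Propp, J. Amer. Math. Soc. **14**, 297 (2001).

[7] P. Di Francesco and N. Reshetikhin, Commun. Math. Phys. **309**, 87 (2012); see also G. Panova, arXiv:1408.0417.

[8] A. Guionnet and O. Zeitouni, J. Funct. Anal. **188**, 461 (2002); A. Guionnet and J. Novak, J. Funct. Anal. **268**, 2851 (2015).

[9] R. Kenyon, Acta Math. **185**, 239 (2000).

[10] G. Borot and A. Guionnet, Commun. Math. Phys. **317**, 447 (2013); G. Borot, V. Gorin and A. Guionnet, *Macroscopic asymptotics in discrete beta-ensembles and random tilings*, preprint.

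[11] M. Ciucu and C. Krattenthaler, arXiv:0912.2023; M. Ciucu, arXiv:1906.02021; D. Betea, J. Bouttier, P. Nejjar and M. Vuletić, arXiv:1704.05809.

[12] H. Hedenmalm and A. Wennman, Commun. Math. Phys. **373**, 1049 (2020); Acta Math. **227**, 309 (2021).

[13] P. Wiegmann and A. Zabrodin, J. Phys. A **36**, 3411 (2003); A. Zabrodin and P. Wiegmann, J. Phys. A **39**, 8933 (2006).

[14] R. Tribe and O. Zaboronski, Electron. J. Probab. **16**, 2080 (2011).

[15] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959); N. G. de Bruijn, J. Indian Math. Soc. **19**, 133 (1955); J. R. Stembridge, Adv. Math. **83**, 96 (1990).

[16] B. Gustafsson and M. Sakai, Nonlinear Anal. **22**, 1221 (1994).

[17] L. Hörmander, Acta Math. **113**, 89 (1965); for singular weights, J.-P. Demailly, Ann. Sci. École Norm. Sup. **15**, 457 (1982).

[18] J.-M. Stéphan, G. Misguich and V. Pasquier, Phys. Rev. B **84**, 195128 (2011).
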